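# A Short Proof of Exact Global Minimaxity near Nonidentification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Wu determined the exact global minimax risk for a target that vanishes on a submodel where a nuisance parameter is unidentified. We give a short, self-contained proof of their main theorem, including uniform attainment. The argument rests on an elementary inequality: the minimax estimator of a bounded normal mean stays within $\sqrt2$ standard deviations of the projected observation. One continuous rule therefore serves at every strength of identification, and uniformity follows by passing to subsequences. The proof covers the four-candidate estimator of Yang and Wu with explicit thresholds. It also covers a two-candidate estimator that needs no threshold sequences.

## 1. Introduction

Near a loss of identification, the worst-case risk of an estimator is governed by parameters that drift with the sample size. Each drifting path has its own limit problem. An exact global result requires one estimator whose risk never exceeds that of the hardest such problem.

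Consider a model with local coordinates $(c,v,\lambda)$, where $\lambda$ lies in an interval $\Lambda(c)$ of length $L(c)$ and is unidentified at $v=0$. Suppose that the information for $\lambda$ is approximately $I(c)v^{2k}$ and that the target is approximately $v\beta(c)\lambda$. Under efficiency, calibration and recovery conditions, Yang and Wu [13, Theorem 4.1] proved that

$$
\inf_{\widehat\tau}\sup_{\xi\in\Xi}\mathbb E_\xi\{\widehat\tau-\tau(\xi)\}^2=\{\mathsf C_k+o(1)\}\,n^{-1/k},
\qquad
\mathsf C_k=K_k\sup_{c}\beta(c)^2I(c)^{-1/k}L(c)^{2-2/k}.
$$

The factor $K_k$ comes from the problem of estimating a bounded normal mean.

Our proof uses the exact minimax rule for that problem. This rule depends continuously on the interval and the variance, so the continuous mapping theorem handles the critical scale $|v|\asymp n^{-1/(2k)}$. It is also monotone, which forces it to stay close to the projection onto the interval. Above the critical scale it is therefore as accurate as moment inversion, up to a constant factor. Below that scale, every choice of $\lambda$ has negligible loss.

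### 1.1 Relation to existing work

The theorem, its hypotheses, and the inverse, outer and four-candidate estimators are due to Yang and Wu [13]. Theirs is the only earlier proof known to us. Its lower bound uses convergence of likelihood processes in $C(\Lambda)$, Sion's minimax theorem and approximation by finite priors. Its upper bound glues approximately minimax Lipschitz rules by a partition of unity, transfers their risks on compact ranges, and chooses the thresholds by a diagonal argument. We need none of these steps and use no lemma from [13].

The existence and uniqueness of the bounded-normal minimax rule are classical; see Ghosh [7], Casella and Strawderman [6] and Johnstone [10, Section 4.6]. Montiel Olea and Zubova [12] study its approximation by Bayes rules on a fixed interval. Our distance bound is an elementary quantitative instance of a connection going back to Brown [4], between bounded risk of a Bayes rule and bounded distance from the observation. Constants of the type $K_k$ appear in Donoho and Liu [5]. We prove every fact about the normal problem that we use.

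The lower bound is the Bayes argument of Hájek and Le Cam [8, 11], arranged so that a pointwise likelihood expansion suffices; see also [9]. The reduction of uniformity to drifting subsequences follows Andrews and Cheng [2] and Andrews, Cheng and Guggenberger [3].

### 1.2 Paper outline and notation

Section 2 states the one lemma required. Section 3 gives the theorem and the estimators, and Section 4 comments on scope. The proofs are in the Supplement that follows.

**Notation.** We write $\Pi_A$ for projection onto an interval $A$, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\Rightarrow$ for convergence in distribution. The integer $k\ge2$ is fixed and $q=1/(2k)$. Constants $C$ depend neither on $n$ nor on the parameter.

## 2. The bounded-normal rule and its distance from projection

Let $\Lambda=[\ell,u]$ have length $L\ge0$, and let $J>0$. Define

$$
M(J^{-1},\Lambda)=\inf_\delta\sup_{\lambda\in\Lambda}\mathbb E_{W\sim N(\lambda,1/J)}\{\delta(W)-\lambda\}^2,
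\qquad
K_k=\sup_{z>0}z^{-2+2/k}M(1,[0,z]).
$$

The identity rule and the midpoint give $M(J^{-1},\Lambda)\le\min(J^{-1},L^2/4)$, so $K_k<\infty$. Translation and scaling give $M(J^{-1},\Lambda)=J^{-1}M(1,[0,L\sqrt J])$. For $I>0$, the substitution $z=L\sqrt I\,|x|^k$ then yields

$$
\sup_{x\ne0}\,x^2M\Big(\frac1{Ix^{2k}},\Lambda\Big)=K_kI^{-1/k}L^{2-2/k}. \tag{1}
$$

When $L=0$, both sides are zero.

The next lemma supplies a prior for the lower bound and a rule for the upper bound.

**Lemma 2.1 (Exact normal rule).** *There are rules $\delta_{\Lambda,J}:\mathbb R\to\Lambda$ with the following properties.*

*(i) The maximal risk of $\delta_{\Lambda,J}$ is $M(J^{-1},\Lambda)$, and some prior on $\Lambda$ has Bayes risk $M(J^{-1},\Lambda)$.*

*(ii) The map $(\ell,u,J,w)\mapsto\delta_{[\ell,u],J}(w)$ is continuous on $\{\ell\le u,\ J>0,\ w\in\mathbb R\}$.*

*(iii) For every $w$, $|\delta_{\Lambda,J}(w)-\Pi_\Lambda w|\le\sqrt{2/J}$. In particular,*

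$$
|\delta_{\Lambda,J}(w)-\lambda|\le|w-\lambda|+\sqrt{2/J},\qquad w\in\mathbb R,\ \lambda\in\Lambda. \tag{2}
$$

Inequality (2) is deterministic. It controls the rule at large precision without any normal approximation.

## 3. Exact global risk and uniform attainment

### 3.1 Uniform setup and the main theorem

We observe $n$ independent draws from $P_\xi$ on a standard Borel space. The parameter ranges over a compact metric space $\Xi$, the family $(P_\xi)$ is a Borel kernel, and the target $\tau:\Xi\to\mathbb R$ is bounded and Borel.

Let $\mathcal C$ be a compact interval. For $c\in\mathcal C$, let $\Lambda(c)=[\ell(c),u(c)]$ have length $L(c)\ge0$, where $\ell$ and $u$ are Lipschitz. A Borel chart $\xi(c,v,\lambda)$ is defined for $c\in\mathcal C$, $|v|\le v_0$ and $\lambda\in\Lambda(c)$, and we index $P$, $\mathbb E$ and $\tau$ by these coordinates. A continuous function $v_\circ:\Xi\to\mathbb R$ equals $v$ on the chart, and every $\xi$ with $|v_\circ(\xi)|\le v_0/2$ belongs to the chart.

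For continuous functions $I>0$ and $\beta\ne0$ on $\mathcal C$, we assume two expansions.

**(T) Target.** We have $\tau(c,0,\lambda)=0$ and, as $v\to0$, $\tau(c,v,\lambda)=v\beta(c)\lambda+o(|v|)$ uniformly in $(c,\lambda)$.

**(P) Likelihood.** For each $c$ with $L(c)>0$ there is $\lambda_0\in\Lambda(c)$ such that, for small $|v|$ and all $\lambda\in\Lambda(c)$, $P_{c,v,\lambda}\ll P_{c,v,\lambda_0}$ and

$$
\frac{dP_{c,v,\lambda}}{dP_{c,v,\lambda_0}}(o)=1+(\lambda-\lambda_0)v^kS_v(o)+r_{v,\lambda}(o).
$$

These functions are jointly measurable in $(\lambda,o)$. Under $P_{c,v,\lambda_0}$, as $v\to0$,

$$
\mathbb ES_v=0,\qquad \mathbb ES_v^2\to I(c),\qquad \mathbb ES_v^4=O(1),\qquad \mathbb Er_{v,\lambda}^2=o(v^{2k})\ \text{ for each }\lambda .
$$

Put

$$
\mathcal R_n=\inf_{\widehat\tau}\sup_{\xi\in\Xi}\mathbb E_\xi\{\widehat\tau-\tau(\xi)\}^2,
\qquad
\mathsf C_k=K_k\sup_{c\in\mathcal C}\beta(c)^2I(c)^{-1/k}L(c)^{2-2/k}.
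$$

**Theorem 3.1 (Yang and Wu).** *In the setup above,*

$$
\liminf_{n\to\infty}n^{1/k}\mathcal R_n\ge\mathsf C_k .
$$

*If conditions (E), (C) and (O) below also hold, then*

$$
\lim_{n\to\infty}n^{1/k}\mathcal R_n=\lim_{n\to\infty}n^{1/k}\sup_{\xi\in\Xi}\mathbb E_\xi\{\widehat\tau_n-\tau(\xi)\}^2=\mathsf C_k .
$$

*Here $\widehat\tau_n$ is either the estimator (4) or the estimator (5) with any thresholds satisfying (6).*

The three additional conditions are as follows.

**(E) Efficient local statistic.** There are real features $\phi_{c,v}(o)$, jointly measurable in $(c,v,o)$, with means $\Gamma(c,v,\lambda)=\mathbb E_{c,v,\lambda}\phi_{c,v}$. For some $\zeta>0$, uniformly in $(c,\lambda)$ as $v\to0$,

$$
\Gamma(c,v,\lambda)=I(c)\lambda v^k+O(|v|^{k+\zeta}),\qquad \operatorname{Var}_{c,v,\lambda}\phi_{c,v}=I(c)+O(|v|^\zeta).
$$

For some $\gamma>0$, the moments $\mathbb E_{c,v,\lambda}|\phi_{c,v}-\Gamma(c,v,\lambda)|^{2+\gamma}$ are bounded over all chart points with $v\ne0$.

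**(C) Negligible calibration error.** A subsample of size $m_n=o(n)$ gives estimates $(\widehat c,\widehat v)\in\mathcal C\times[-v_0,v_0]$. Denote the other $N=n-m_n$ observations by $O_1,\dots,O_N$, and set

$$
Z_N(c,v,\lambda)=\frac1N\sum_{i=1}^N\phi_{c,v}(O_i)-\Gamma(c,v,\lambda).
$$

There are numbers $\varepsilon_n=o(N^{-q})$ and calibration events $\mathcal H_n(c,v)\subseteq\{|\widehat c-c|+|\widehat v-v|\le\varepsilon_n\}$ with

$$
\sup_{\xi\in\Xi}P_\xi\{|\widehat v-v_\circ(\xi)|>\varepsilon_n\}+\sup_{c,v,\lambda}P_{c,v,\lambda}\{\mathcal H_n(c,v)^c\}=o(N^{-2q}).
$$

Moreover, for each $h>0$, uniformly over chart points with $|v|\ge hN^{-q}$ and under $P_{c,v,\lambda}^{\otimes n}$,

$$
N^q|v|^{1-k}\big\|\{Z_N(\widehat c,\widehat v,\Pi_{\Lambda(\widehat c)}\lambda)-Z_N(c,v,\lambda)\}\mathbf 1_{\mathcal H_n(c,v)}\big\|_2\to0. \tag{3}
$$

**(O) Stable recovery.** There are constants $a,A\in(0,\infty)$ with the following properties.

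(i) At chart points with $v\ne0$, the map $\lambda\mapsto\Gamma(c,v,\lambda)$ is one-to-one and

$$
|\partial_\lambda\Gamma|\ge a|v|^k,\qquad|\partial_\lambda\tau|\le A|v|,\qquad|\partial_c\tau|+|\partial_v\tau|\le A .
$$

At boundary points and singleton intervals, these are derivatives of differentiable local extensions.

(ii) There are a compact set $\Xi_O\supseteq\{|v_\circ|\ge v_0/4\}$ and a measurable feature $\Phi_O$ with values in a separable Hilbert space. Its mean $\Psi_O(\xi)$ is continuous on $\Xi_O$, and for $\xi,\xi'\in\Xi_O$,

$$
|\tau(\xi)-\tau(\xi')|\le A\|\Psi_O(\xi)-\Psi_O(\xi')\|,\qquad\mathbb E_\xi\|\Phi_O-\Psi_O(\xi)\|^2\le A .
$$

All of these hypotheses are assumed in [13, Theorem 4.1]. We have omitted a few further requirements made there: uniformity of (P) in $c$ and $\lambda$, smoothness of $r_{v,\lambda}$ in $\lambda$, and the expansion of and upper bound on $\partial_\lambda\Gamma$.

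### 3.2 Two attaining estimators

Let $\widehat\Gamma=N^{-1}\sum_i\phi_{\widehat c,\widehat v}(O_i)$, $\widehat x=N^q\widehat v$ and $\widehat J=I(\widehat c)\widehat x^{2k}$. For $\widehat v\ne0$, define the projected moment inverse and two statistics:

$$
\widehat\lambda^I=\operatorname*{arg\,min}_{\lambda\in\Lambda(\widehat c)}|\widehat\Gamma-\Gamma(\widehat c,\widehat v,\lambda)|,
\qquad
\widehat W^L=\frac{\widehat\Gamma}{I(\widehat c)\widehat v^k},
\qquad
\widehat W^*=\widehat\lambda^I+\frac{\widehat\Gamma-\Gamma(\widehat c,\widehat v,\widehat\lambda^I)}{I(\widehat c)\widehat v^k}.
$$

The statistic $\widehat W^L$ is the one used in [13]. The statistic $\widehat W^*$ adds back to $\widehat\lambda^I$ the residual removed by projection.

For $j\in\{L,*\}$, put $\widehat\lambda^j=\delta_{\Lambda(\widehat c),\widehat J}(\widehat W^j)$. For $j\in\{L,*,I\}$, put $\widehat\tau^j=\tau(\widehat c,\widehat v,\widehat\lambda^j)$, with $\widehat\tau^j=0$ if $\widehat v=0$. The remaining candidates are $\widehat\tau^0=0$ and

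$$
\widehat\tau^O=\tau(\widehat\xi),\qquad\widehat\xi\in\operatorname*{arg\,min}_{\xi\in\Xi_O}\|\widehat\Psi_O-\Psi_O(\xi)\|,\qquad\widehat\Psi_O=\frac1N\sum_{i=1}^N\Phi_O(O_i).
$$

A criterion that is measurable in the data and continuous on a compact metric space has a measurable minimizer [1, Theorem 18.19]. This applies to $\widehat\xi$, and also to $\widehat\lambda^I$ after parametrizing $\Lambda(\widehat c)$ affinely by $[0,1]$.

The two-candidate estimator is

$$
\widehat\tau_n=\widehat\tau^*\,\mathbf 1\{|\widehat v|\le3v_0/8\}+\widehat\tau^O\,\mathbf 1\{|\widehat v|>3v_0/8\}. \tag{4}
$$

For the estimator of [13, Section 4.2], let $\rho_{s,t}(y)=\Pi_{[0,1]}\{(y-s)/(t-s)\}$ and

$$
u_n=\rho_{r_n,2r_n}(|\widehat x|),\qquad g_n=\rho_{M_n,2M_n}(|\widehat x|),\qquad o_n=\rho_{3v_0/8,\,7v_0/16}(|\widehat v|).
$$

When $L(\widehat c)=0$, replace $u_n$ by one; this gives the singleton formula of [13]. The estimator is

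$$
\widehat\tau_n=(1-o_n)\big[(1-u_n)\widehat\tau^0+u_n(1-g_n)\widehat\tau^L+u_ng_n\widehat\tau^I\big]+o_n\widehat\tau^O. \tag{5}
$$

Both estimators are bounded by $\sup|\tau|$, so the final projection in [13] has no effect.

In [13], the approximately minimax rules and the thresholds in (5) are selected in the course of the proof. We select the exact rules of Lemma 2.1 and allow any thresholds with

$$
0<2r_n<M_n,\qquad r_n\to0,\qquad M_n\to\infty,\qquad M_n^{1+\zeta}N^{-q\zeta}\to0. \tag{6}
$$

For example, $M_n=1/r_n=\log n$ for $n\ge5$ works for every $k$ and $\zeta$.

## 4. Discussion

The zero, local and inverse branches in (5) correspond to three behaviors of a single minimax rule. Estimator (4) uses this directly, and its only switch occurs at a fixed distance from the null. Both estimators are functions of $(\widehat c,\widehat v,\widehat W^L,\widehat\Psi_O)$, with $\widehat W^L=0$ at $\widehat v=0$. The result on the reduced experiment [13, Corollary 4.2] therefore follows as well.

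Our subject is the general theorem. The verification of its hypotheses for logistic measurement error and replicated networks is given in [13]. For long intervals the exact normal rule must be computed numerically [12].

## Supplement: proofs

Section S1 proves Lemma 2.1. Sections S2.1 and S2.2 prove the two parts of Theorem 3.1.

### S1. Proof of Lemma 2.1

Consider estimating $\theta\in[0,1]$ from $Y\sim N(z\theta,1)$, where $z\ge0$ is known. Write $R_z(\theta,f)$ for the risk of a rule $f$, and $\varphi$ for the standard normal density. A prior $\pi$ has marginal density, posterior mean and Bayes risk

$$
p_{z,\pi}(y)=\int\varphi(y-z\theta)\,d\pi,\qquad
f_{z,\pi}(y)=\frac{\int\theta\,\varphi(y-z\theta)\,d\pi}{p_{z,\pi}(y)},\qquad
B(z,\pi)=\int\theta^2d\pi-\int f_{z,\pi}^2\,p_{z,\pi}\,dy .
$$

The priors on $[0,1]$ form a compact metrizable space under weak convergence. The first two functions are jointly continuous in $(z,\pi,y)$, and $B$ is continuous by dominated convergence.

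**Minimaxity.** Let $\pi$ maximize $B(z,\cdot)$. Fix $\theta$, and let $\pi_t$ be $(1-t)\pi$ plus mass $t\in(0,1)$ at $\theta$. Then

$$
B(z,\pi)\ge B(z,\pi_t)\ge(1-t)B(z,\pi)+tR_z(\theta,f_{z,\pi_t}).
$$

Thus $R_z(\theta,f_{z,\pi_t})\le B(z,\pi)$. Letting $t\downarrow0$ gives $R_z(\theta,f_{z,\pi})\le B(z,\pi)$ for every $\theta$. A Bayes risk never exceeds the minimax risk, so $f_{z,\pi}$ is minimax with maximal risk $B(z,\pi)$.

**Continuity.** If $\pi'$ is another maximizer, then $f_{z,\pi'}$ has maximal risk $B(z,\pi)$ and is therefore Bayes for $\pi$. It equals the posterior mean $f_{z,\pi}$ almost everywhere, and hence everywhere by continuity. Call this common rule $f_z$.

Suppose that $(z_m,y_m)\to(z,y)$ and that $\pi_m$ maximizes $B(z_m,\cdot)$. Every limit point of $(\pi_m)$ maximizes $B(z,\cdot)$, so compactness gives $f_{z_m}(y_m)\to f_z(y)$. Parts (i) and (ii) now hold for

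$$
\delta_{\Lambda,J}(w)=\ell+Lf_{L\sqrt J}\{\sqrt J(w-\ell)\}.
$$

**Distance from projection.** Differentiation gives $f_z'(y)=z\operatorname{Var}(\theta\mid Y=y)\ge0$, so $\delta=\delta_{\Lambda,J}$ is nondecreasing. Let $w\in\Lambda$ and $W\sim N(w,1/J)$. By monotonicity, $|\delta(W)-w|\ge|\delta(w)-w|$ on at least one of the events $\{W\ge w\}$ and $\{W\le w\}$. Each has probability one half, so

$$
\tfrac12\{\delta(w)-w\}^2\le\mathbb E\{\delta(W)-w\}^2\le M(J^{-1},\Lambda)\le J^{-1}.
$$

For $w>u$ we have $\delta(u)\le\delta(w)\le u$, and so $|\delta(w)-u|\le|\delta(u)-u|\le\sqrt{2/J}$. The case $w<\ell$ is symmetric. This proves (iii). $\square$

### S2. Proof of Theorem 3.1

#### S2.1 Lower bound

Fix $c$ with $L=L(c)>0$ and suppress it from the notation. Fix $x\ne0$, and put $v_n=xn^{-q}$ and $J=Ix^{2k}$. In this subsection $O_1,\dots,O_n$ denotes the full sample. Expectations and stochastic limits are taken under $P_{v_n,\lambda_0}^{\otimes n}$, and $Q_n(\lambda)$ is the density of $P_{v_n,\lambda}^{\otimes n}$ with respect to this law.

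**Step 1: the likelihood at one point.** Fix $\lambda$ and set

$$
h=\lambda-\lambda_0,\qquad X_i=v_n^kS_{v_n}(O_i),\qquad U_i=hX_i+r_{v_n,\lambda}(O_i),
$$

so that $Q_n(\lambda)=\prod_i(1+U_i)$. By (P), $\mathbb EX_i=0$, $n\mathbb EX_i^2\to J$ and $n\mathbb EX_i^4\to0$. Lyapunov's theorem, Chebyshev's inequality and a union bound give, respectively,

$$
\Delta_n:=\sum_iX_i\Rightarrow\Delta\sim N(0,J),\qquad\sum_iX_i^2=J+o_P(1),\qquad\max_i|X_i|=o_P(1).
$$

The remainders $r_{v_n,\lambda}(O_i)$ are centered because $\mathbb EU_i=0$, and their second moments are $o(1/n)$. Their sum and their sum of squares are therefore $o_P(1)$. Hence $\sum U_i=h\Delta_n+o_P(1)$, $\sum U_i^2=h^2J+o_P(1)$ and $\max|U_i|=o_P(1)$. Expanding $\log(1+U_i)$ to second order gives

$$
Q_n(\lambda)-e_\lambda(\Delta_n)=o_P(1),\qquad e_\lambda(s):=\exp\{(\lambda-\lambda_0)s-\tfrac12(\lambda-\lambda_0)^2J\}. \tag{7}
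$$

**Step 2: the Bayes risk.** Let $\pi$ be the prior in Lemma 2.1(i), and define the continuous nonnegative function

$$
g(s)=\min_{t\in\Lambda}\int(t-\lambda)^2e_\lambda(s)\,\pi(d\lambda).
$$

The variable $e_\lambda(\Delta)$ is the likelihood ratio of $N(\lambda,1/J)$ to $N(\lambda_0,1/J)$ at $\lambda_0+\Delta/J$. Thus $\mathbb Eg(\Delta)$ is the normal Bayes risk of $\pi$, which equals $M(J^{-1},\Lambda)$.

Let $b_n=\inf_T\mathbb E\int(T-\lambda)^2Q_n(\lambda)\,\pi(d\lambda)$, where $T$ ranges over $\Lambda$-valued estimators. Take a continuous $\chi:\mathbb R\to[0,1]$ with compact support. The pointwise inequality $Q_n\ge\chi Q_n\ge\chi e_\lambda-\chi\,(e_\lambda-Q_n)_+$ gives

$$
b_n\ge\mathbb E[\chi(\Delta_n)g(\Delta_n)]-L^2\int\mathbb E\big[\chi(\Delta_n)\{e_\lambda(\Delta_n)-Q_n(\lambda)\}_+\big]\,\pi(d\lambda).
$$

The variable in the last expectation is at most $\sup_{s,\lambda}\chi(s)e_\lambda(s)<\infty$. By (7) and bounded convergence, the last term tends to zero. The first term tends to $\mathbb E[\chi(\Delta)g(\Delta)]$. Letting $\chi\uparrow1$ shows that $\liminf b_n\ge M(J^{-1},\Lambda)$.

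**Step 3: the target.** Given an estimator $\widehat\tau$, take $T=\Pi_\Lambda\{\widehat\tau/(\beta v_n)\}$. By (T),

$$
|T-\lambda|\le|\beta v_n|^{-1}|\widehat\tau-\tau(v_n,\lambda)|+o(1),
$$

where the $o(1)$ term is deterministic and depends on neither $\lambda$ nor $\widehat\tau$. Minkowski's inequality gives $b_n^{1/2}\le|\beta v_n|^{-1}\mathcal R_n^{1/2}+o(1)$. Consequently,

$$
\liminf_{n\to\infty}n^{1/k}\mathcal R_n\ge\beta^2x^2M(J^{-1},\Lambda).
$$

Take the supremum over $x$ using (1), and then over $c$. Values of $c$ with $L(c)=0$ contribute zero to $\mathsf C_k$, so the lower bound follows. $\square$

#### S2.2 Uniform attainment

Write either estimator as a convex combination $\widehat\tau_n=\sum_j\omega_j\widehat\tau^j$. Let $\xi_n$ be any sequence in $\Xi$, and put $\tau_n=\tau(\xi_n)$ and $v_n=v_\circ(\xi_n)$. We work under $P_{\xi_n}^{\otimes n}$ and show that every subsequence has a further subsequence along which

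$$
\limsup N^{2q}\,\mathbb E(\widehat\tau_n-\tau_n)^2\le\mathsf C_k. \tag{8}
$$

This suffices: choose $\xi_n$ within $1/n$ of the maximal risk, and use $N/n\to1$ together with the lower bound. Since the loss is bounded, events of probability $o(N^{-2q})$ may be discarded.

**Step 1: reduction to the chart.** Let $G=\{|\widehat v-v_n|\le\varepsilon_n\}$. For large $n$, if $\omega_O>0$ somewhere on $G$, then $|v_n|\ge v_0/4$ and so $\xi_n\in\Xi_O$. In that case (O)(ii) and the definition of $\widehat\xi$ give $|\widehat\tau^O-\tau_n|\le2A\|\widehat\Psi_O-\Psi_O(\xi_n)\|$. Therefore

$$
N^q\|\omega_O(\widehat\tau^O-\tau_n)\mathbf 1_G\|_2\le2A^{3/2}N^{q-1/2}\to0. \tag{9}
$$

If $|v_n|>v_0/2$ along a subsequence, then eventually $\omega_O=1$ on $G$, and (9) proves (8).

We may therefore assume that $\xi_n=\xi(c_n,v_n,\lambda_n)$ and that

$$
c_n\to c,\qquad\lambda_n\to\lambda\in\Lambda(c),\qquad x_n:=N^qv_n\to x\in[-\infty,\infty].
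$$

Put $H=\mathcal H_n(c_n,v_n)\subseteq G$ and $\bar\lambda=\Pi_{\Lambda(\widehat c)}\lambda_n$. Pointwise statements below are made on $H$ for large $n$, and their $O$ and $o$ terms are uniform on $H$. In particular,

$$
\widehat c=c+o(1),\qquad\bar\lambda=\lambda+o(1),\qquad\widehat x=x_n+o(1).
$$

Write $Z=Z_N(c_n,v_n,\lambda_n)$ and $\widehat Z=\widehat\Gamma-\Gamma(\widehat c,\widehat v,\bar\lambda)$. If $x\ne0$, then $\widehat v/v_n\to1$. Since $N^q|v_n|^{1-k}=\sqrt N|x_n|^{1-k}$, condition (3) and the moment bound in (E) then give

$$
|x_n|^{1-k}\|\sqrt N(\widehat Z-Z)\mathbf 1_H\|_2\to0,\qquad\|\sqrt NZ\|_2\le C. \tag{10}
$$

For small $\widehat v\ne0$, the mean expansion in (E), applied at $\bar\lambda$ and at $\widehat\lambda^I$, gives

$$
\widehat W^j=\bar\lambda+\frac{\sqrt N\widehat Z}{I(\widehat c)\widehat x^k}+O(|\widehat v|^\zeta),\qquad j\in\{L,*\}. \tag{11}
$$

**Step 2: the case $x=0$.** Here $\omega_O=0$. By (T), $\tau_n=O(|v_n|)$ and every other candidate is $O(|\widehat v|)$. Hence $N^q|\widehat\tau_n-\tau_n|\le C(|x_n|+|\widehat x|)=o(1)$, and (8) holds.

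**Step 3: the case $0<|x|<\infty$.** Now $\widehat\tau_n=\widehat\tau^j$, with $j=*$ for (4) and $j=L$ for (5). By (E) and Lyapunov's theorem, $\sqrt NZ\Rightarrow N(0,I(c))$. Equations (10) and (11) yield

$$
\widehat W^j\Rightarrow W\sim N(\lambda,1/J),\qquad J=I(c)x^{2k}.
$$

Also $\widehat J\to J$, and the endpoints of $\Lambda(\widehat c)$ converge to those of $\Lambda(c)$. By Lemma 2.1(ii) and the continuous mapping theorem, $\widehat\lambda^j\Rightarrow\delta_{\Lambda(c),J}(W)$.

Condition (T) gives $N^q(\widehat\tau_n-\tau_n)=x\beta(c)(\widehat\lambda^j-\lambda)+o(1)$, which is uniformly bounded. Therefore

$$
N^{2q}\,\mathbb E[(\widehat\tau_n-\tau_n)^2\mathbf 1_H]\to x^2\beta(c)^2\,\mathbb E\{\delta_{\Lambda(c),J}(W)-\lambda\}^2\le x^2\beta(c)^2M(J^{-1},\Lambda(c)).
$$

By (1), the right side is at most $\mathsf C_k$.

**Step 4: the case $|x|=\infty$.** Here $\omega_0=0$, and (9) controls the outer term. We show that the remaining terms are also negligible.

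Let $(c_t,v_t)$, $0\le t\le1$, be the segment from $(c_n,v_n)$ to $(\widehat c,\widehat v)$. The path $t\mapsto(c_t,v_t,\Pi_{\Lambda(c_t)}\lambda_n)$ stays in the chart, avoids $v=0$, and has Lipschitz constant at most $C\varepsilon_n$. Applying (O)(i) along this path and then in $\lambda$ gives

$$
|\widehat\tau^j-\tau_n|\le C\varepsilon_n+A|\widehat v|\,|\widehat\lambda^j-\bar\lambda|,\qquad j\in\{L,*,I\}. \tag{12}
$$

The number $\Gamma(\widehat c,\widehat v,\widehat\lambda^I)$ is the projection of $\widehat\Gamma$ onto an interval containing $\Gamma(\widehat c,\widehat v,\bar\lambda)$. It therefore lies within $|\widehat Z|$ of both. The bound $|\partial_\lambda\Gamma|\ge a|\widehat v|^k$ and the definition of $\widehat W^*$ give

$$
|\widehat\lambda^I-\bar\lambda|+|\widehat W^*-\bar\lambda|\le C|\widehat v|^{-k}|\widehat Z|=C|\widehat x|^{-k}\sqrt N|\widehat Z|.
$$

By (2), replacing $\widehat W^*$ with $\widehat\lambda^*$ adds at most $(2/\widehat J)^{1/2}\le C|\widehat x|^{-k}$. Substituting in (12), we obtain for $j\in\{*,I\}$

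$$
N^q|\widehat\tau^j-\tau_n|\le C|x_n|^{1-k}\big(1+\sqrt N|\widehat Z|\big)+o(1). \tag{13}
$$

The same bound holds for $j=L$ wherever $\omega_L>0$. Indeed, there $|\widehat v|\le2M_nN^{-q}\to0$ by (6), so (11) and (2) apply. The bias in (11) adds to (13) at most

$$
CN^q|\widehat v|^{1+\zeta}\le CM_n^{1+\zeta}N^{-q\zeta}=o(1).
$$

Since $k\ge2$ and $|x_n|\to\infty$, (10) shows that the right side of (13) tends to zero in $L^2$ on $H$. Summing with the weights $\omega_j$ and using (9) gives $N^q\|(\widehat\tau_n-\tau_n)\mathbf 1_H\|_2\to0$. Thus (8) holds in every case. $\square$
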